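# Loading capacity of the Hebbian couplings for patterns with internal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings that store internal structures of patterns in the spherical Hopfield model are considered as a memory with an arbitrary read-out. The structures are independent Gaussian tensors of fixed order $k\ge2$, and only the energy term quadratic in the pattern correlations is available. A structure is to be completed from a fixed fraction of its entries. The loading capacity for this task is determined rigorously for $N\to\infty$ spins. For pair structures, and cues containing at least a fifth of the entries, it amounts to $(\frac12-\frac1{\sqrt6})N^2$ structures. Below the capacity, any fixed positive mean square error is reached in polynomial time. Above it, the error of every read-out stays away from zero, even if the couplings are known exactly.

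## 1 Introduction

In the Hopfield model [1], patterns are stored by adding their outer products to the couplings between $N$ neurons. Its statistical mechanics predicts retrieval of a number of patterns proportional to $N$ [2]. A version with spherical spins was introduced by Bollé et al. [3]. Recently the free energies of the Hopfield model [4] and of non-convex spherical spin glasses [5] were established rigorously.

One may also ask how much the couplings contain, whatever mechanism is used to read them. For ordinary Gaussian patterns there is a simple answer. The range of the Hebb matrix is the span of the $p<N$ patterns, so a pattern can be completed from any $p$ of its entries. This is the idea behind projection memories [6].

### 1.1 Capacity for structures within patterns

Nieuwenhuizen [7] attaches to pattern $\mu$ a Gaussian structure $\xi^\mu_{ij}$, and rewards the square of its correlation with the spin pairs $\sigma_i\sigma_j$. He treats $\alpha_cN$ structures with the replica method, finds phases with condensed correlations, and proposes to consider structures on triplets and larger groups of spins.

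We determine how far the load of these couplings can be raised. The answer for ordinary patterns does not carry over. The spins feel the Hebb matrix $G_{ij,kl}\propto\sum_\mu\xi^\mu_{ij}\xi^\mu_{kl}$ only through its symmetrization in all four indices, which discards two thirds of the dimensions.

A structure of order $k$ has $D=\binom{N+k-1}{k}$ independent entries. Suppose that $\gamma D$ structures are stored, and that a fraction $\theta<1$ of the entries of one of them is presented. We prove that it can be completed, with arbitrarily small mean square error and in polynomial time, if $\gamma<\min(\theta,\gamma_k)$, where
$$\gamma_k=1-\sqrt{1-2\Big/\binom{2k}{k}} .\tag{1.1}$$
For $\gamma>\min(\theta,\gamma_k)$ no read-out achieves this. The load $\gamma_kD$ is approximately $0.0918N^2$ for pairs, $0.00855N^3$ for triplets and $0.000600N^4$ for quartets.

Our read-out is not the thermal one of [7], and it returns the structure itself rather than a spin state correlated with it. The lower bound on the error concerns the Hebbian term of [7]. It does not cover the additional terms with coefficients $v_4$ and $w_4$.

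Algebraically, the problem is to recover the Gram matrix of $p$ forms from the sum of their squares. Ottaviani and Teixeira Turatti [8] prove uniqueness for $p\le N$ generic forms, and for further cases with few variables. The value (1.1) is the large $N$ form of the parameter count stated there. Taveira Blomenhofer [9] gives a semidefinite algorithm for open sets of instances with $p\le N-1$, and numerical evidence that order $N^2$ quadratic forms can be handled. Cubes and higher powers are treated in [10]. These works concern exact recovery. We allow an arbitrarily small error and assume Gaussian forms, and we reach the order $N^k$ with the optimal constant.

For measurements drawn at random, Maillard et al. [11] found that a Wishart matrix can be recovered by message passing down to the parameter count. They observed numerically that the relevant fixed point is unique. Rigorous results for such measurements are in [12, 13]. Here the measurement is the deterministic symmetrizer, and the only disorder is that of the structures.

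Our iteration combines the divergence-free steps of orthogonal message passing [14] with rotationally invariant denoising [15, 11]. Its analysis uses two earlier ideas. Permuting the entries of a Wishart matrix can produce a matrix free from it [16, 17]. And, as in parquet theory [18], a diagram can be reducible in only one channel.

### 1.2 Setup

Section 2 defines the model and states the two theorems. Section 3 develops a diagram calculus for the crosstalk caused by symmetrization. Recall below the capacity is proved in section 4, and its impossibility above the capacity in section 5. Section 6 lists remaining questions. Appendix A proves an inequality for the free Fisher information, and Appendix B a bound on a smallest singular value.

## 2 The Hopfield model with structured patterns

### 2.1 The Hamiltonian

Fix $k\ge2$. The spins obey $\sum_i\sigma_i^2=N$, and the $\xi^\mu_{i_1\cdots i_k}$ are independent standard Gaussians. For a known constant $v_2>0$, let
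$$H_c=-\frac{v_2}{2}N\sum_{\mu=1}^pc_\mu^2,\qquad c_\mu=N^{-(k+1)/2}\sum_{i_1,\dots,i_k}\xi^\mu_{i_1\cdots i_k}\sigma_{i_1}\cdots\sigma_{i_k}.\tag{2.1}$$
For $k=2$ this is the term $H_c^{(2)}$ of [7], where our $p$ is called $p_c$.

Only the symmetric part of $\xi^\mu$ enters. We write it as $\sqrt D\,a_\mu$. The $a_\mu$ are independent $N(0,I/D)$ vectors in the $D$-dimensional space $\mathcal S$ of symmetric tensors. Let $A$ be the matrix with these columns. The Hebb matrix is $G=AA^{\mathsf T}$.

Let $\mathcal H$ be the space of symmetric operators on $\mathcal S$. Its elements are the tensors with $2k$ indices that are invariant under the group $\Sigma$ of permutations preserving the split into $k$ left and $k$ right indices. This group includes the exchange of the two sides, and its index is
$$b=\tfrac12\binom{2k}{k}.$$
Let $\Pi$ be the average over all permutations of the indices. It projects $\mathcal H$ orthogonally on the space $\mathcal J$ of fully symmetric tensors, of dimension $m=\binom{N+2k-1}{2k}\sim D^2/2b$. Then
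$$H_c=-\frac{v_2D}{2N^k}\sum J_{i_1\cdots i_{2k}}\sigma_{i_1}\cdots\sigma_{i_{2k}},\qquad J=\Pi G.\tag{2.2}$$
Knowing $H_c$ on the sphere is equivalent to knowing $J$.

### 2.2 Recall from a partial cue

Fix a set $\Omega$ of the $D$ coordinates of $\mathcal S$, with $|\Omega|/D\to\theta\in(0,1)$. Let $P_\Omega$ be the coordinate projection. A *recall rule* is a measurable map $(J,P_\Omega a_\mu)\mapsto\hat a_\mu$. Its error,
$$\varepsilon=\mathbb E|\hat a_\mu-a_\mu|^2,$$
does not depend on $\mu$. Returning the cue unchanged gives $\varepsilon\to1-\theta$.

For random matrices we put
$$\langle X,Y\rangle=D^{-1}\,\mathbb E\operatorname{Tr}X^{\mathsf T}Y,\qquad\|X\|^2=\langle X,X\rangle .$$
A matrix is $o(1)$ if this norm tends to zero. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $c,C$ denote positive constants independent of $N$.

### 2.3 The loading capacity

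The read-out is based on the iteration
$$G_0=\gamma I,\qquad G_t=f_t\big(G_{t-1}+b\,(J-\Pi G_{t-1})\big),\tag{2.3}$$
where the real functions $f_t$ act on the eigenvalues. Put
$$\kappa_0=(b-1)\big[(1-\gamma)^{-2}-1\big].\tag{2.4}$$
For $0<\gamma<1$, the condition $\kappa_0<1$ is equivalent to $\gamma<\gamma_k=1-\sqrt{1-1/b}$.

**Theorem 1.** *Let $0<\gamma<\gamma_k$, $p=\lfloor\gamma D\rfloor$ and $\kappa_0<\kappa<1$. There are Lipschitz functions $f_1,f_2,\dots$, depending only on $k,\gamma,\kappa$, such that for each fixed $t$*
$$\limsup_{N\to\infty}\|G_t-G\|^2\le\gamma\kappa^t.\tag{2.5}$$
*If also $\gamma<\theta$, a recall rule computed from $G_t$ has $\limsup\varepsilon\le C(\gamma,\theta)\kappa^t$. For fixed $t$ it requires $t+2$ diagonalizations of $D\times D$ matrices and $O(D^3)$ further operations.*

**Theorem 2.** *Let $\gamma>\min(\theta,\gamma_k)$. For all large $N$ and all $p\ge\lfloor\gamma D\rfloor$, every recall rule has $\varepsilon\ge c(k,\gamma,\theta)>0$.*

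*If $\gamma>\gamma_k$, then moreover every estimator $\hat G(J)$ has $\|\hat G-G\|\ge c(k,\gamma)>0$, and the mutual information between a structure and the couplings obeys*
$$\mathcal I(a_1;J)\le C(k,\gamma)\,\frac{D^2}{p}\log\Big(2+\frac pD\Big).\tag{2.6}$$
*If $p/D\to\infty$, every rule has $\varepsilon\ge1-\theta-o(1)$.*

Two standard facts are used throughout. The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [19]. For symmetric matrices,
$$\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\,\|X-Y\|_F.\tag{2.7}$$

## 3 Diagrams for the crosstalk

In this section $p=\lfloor\gamma D\rfloor$ with $0<\gamma<1$. The argument of $f_t$ in (2.3) equals $G+\mathcal R(G-G_{t-1})$, where on $\mathcal H$
$$\mathcal R=b\Pi-1=\frac1{|\Sigma|}\sum_{\pi\notin\Sigma}\pi,\qquad\mathcal R^2=(b-1)+(b-2)\mathcal R.\tag{3.1}$$
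We will show that, for suitable $f_t$, the crosstalk $\mathcal R(G-G_{t-1})$ acts as semicircular noise that is free from $G$.

### 3.1 Diagrams and their cuts

A *node* stands for an entry $a_{\mu,i_1\cdots i_k}$. It has $k$ thin ports for the spin indices and one thick port for $\mu$. A *diagram* $\Gamma$ consists of

- finitely many nodes, and $k$ left and $k$ right labelled terminals;
- a perfect matching of the thick ports;
- a perfect matching of the set of thin ports and terminals.

The matched pairs are the edges. Thin edges have weight 1 and thick edges weight $k$. The number of nodes is even.

The *value* $[\Gamma]$ is a random $N^k\times N^k$ matrix. Give each edge an index, take the Wick ordered product [20] of the entries at the nodes, and sum over the indices not fixed by the terminals. An edge between two terminals gives a Kronecker delta. Operators on $\mathcal S$ are extended by zero on $\mathcal S^\perp$, so $I$ is the projection on $\mathcal S$.

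In Appendix B some nodes will stand for an independent copy of $A$. All that follows holds in that case too, with contractions only between nodes of the same kind.

Every fixed diagram satisfies
$$\|[\Gamma]\|=O(1).\tag{3.2}$$
Indeed, if there are $n$ nodes, the edges have total weight $kn+k$, so they have $O(N^{kn+k})$ labellings. The covariance matrix of the entries of $A$ has norm $1/D$. The isometry for Wick products therefore gives $\mathbb E\|[\Gamma]\|_F^2\le n!\,D^{-n}O(N^{kn+k})=O(D)$.

For a set $K$ of nodes, let $\operatorname{in}(K)$ be the weight of the edges with both ends in $K$. The weight of those with exactly one end in $K$ is
$$d(K)=2k|K|-2\operatorname{in}(K).$$
We say that $K$ *carries* the terminals joined to it. A diagram is *admissible* if each terminal is joined to a node and $d(K)\ge2k$ for all nonempty $K$. A set with $d(K)=2k$ is *tight*. In an admissible diagram, single nodes and the set of all nodes are tight.

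An admissible diagram is *reducible* if a proper tight subset carries all left terminals, and *irreducible* otherwise. The concatenation $\Gamma\Gamma'$ joins the right terminals of $\Gamma$ to the left terminals of $\Gamma'$, which creates $k$ *junction edges*.

**Lemma 1.** *For admissible diagrams the following hold.*

1. *Two tight sets carrying a common terminal are nested.*
2. *If a proper tight set carries all terminals of one side, it carries none of the other side, and its complement is tight.*
3. *A concatenation is admissible and reducible.*
4. *Permuting the terminals of a reducible diagram by $\pi\notin\Sigma$ makes it irreducible.*

*Proof.* (1) The quantity $d(K)+d(K')-d(K\setminus K')-d(K'\setminus K)$ is twice the weight of the edges from $K\cap K'$ to terminals or to nodes outside $K\cup K'$. It is positive here. So $d(K\setminus K')+d(K'\setminus K)<4k$, and one of the two differences is empty.

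(2) Suppose $K$ carries $r$ terminals of the other side. Its edges to the complement have weight $k-r$, so $d(K^c)=2(k-r)$. Admissibility forces $r=0$.

(3) If $K$ has nonempty parts $K_1,K_2$ in the two factors, then $d(K)\ge d(K_1)+d(K_2)-2k\ge2k$. For sets within one factor, $d$ is unchanged. The first factor is a proper tight set.

(4) By (2), the permuted diagram has a tight set carrying exactly $k$ terminals, some left and some right. If it were reducible, another tight set would carry exactly the left terminals. These two sets share a terminal and are not nested, contrary to (1). ∎

By (2), reducibility can equally be defined with the right terminals.

### 3.2 Products of diagrams

Wick's product formula writes $[\Gamma][\Gamma']$ as $[\Gamma\Gamma']$ plus a sum over *contractions*. A contraction pairs a set $K$ of $j\ge1$ nodes of $\Gamma$ with a set $K'$ of nodes of $\Gamma'$. For each pair it joins the thick ports, and joins the thin ports by one of $k!$ bijections. Each pair gives a factor $1/(k!D)$.

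After the paired nodes are removed, the edges combine into a diagram $\Gamma''$ and closed loops. A thin loop gives a factor $N$ and a thick loop a factor $p$. If the loops have total weight $\ell$, the contraction contributes $O(N^{\ell-kj})[\Gamma'']$.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be admissible. Then $\ell\le kj$. If equality holds, then $K$ and $K'$ are tight, $K$ carries all right terminals of $\Gamma$, and $K'$ carries all left terminals of $\Gamma'$. Moreover, the contraction is then an isomorphism from $K$ to $K'$ that matches these terminals.*

*Proof.* Let $K$ carry $r\le k$ right terminals. Each loop contains an edge inside $K$ or a junction edge at $K$. Hence
$$\ell\le\operatorname{in}(K)+r=kj-\tfrac12d(K)+r\le kj .$$
Equality requires $d(K)=2k$ and $r=k$. It also requires that each of these edges lies on a loop containing no other one of them. The same holds for $K'$. So each loop consists either of one junction edge, or of one edge inside $K$ and one inside $K'$, and all these edges occur. This is the asserted isomorphism. ∎

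Call a contraction *leading* if $\ell=kj$. By (3.2), all others contribute $o(1)$. A leading contraction maps tight subsets of $K$ to tight subsets of $K'$, and conversely. Since only complete contractions have nonzero mean,
$$\langle[\Gamma],[\Gamma']\rangle\to0\qquad\text{for $\Gamma$ reducible and $\Gamma'$ irreducible.}\tag{3.3}$$

A *symmetric combination* is a finite linear combination of admissible diagrams that is invariant under $\Sigma$ and has real coefficients independent of $N$. Its value lies in $\mathcal H$. Let $e$ be a symmetric combination of reducible diagrams. Lemma 1(4), (3.1) and (3.3) give
$$\mathcal R[e]=[z],\qquad\|[z]\|^2=(b-1)\|[e]\|^2+o(1),\tag{3.4}$$
where $z$ is a symmetric combination of irreducible diagrams.

Let $g$ be the diagram of two nodes joined by a thick edge, one carrying the left and the other the right terminals. It is reducible, and $[g]=G-(p/D)I$. Words in the letters $g,z$ denote concatenations, extended multilinearly. The empty word has value $[\emptyset]=I$.

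**Lemma 3.** *Let $z$ be a symmetric combination of irreducible diagrams. For each word $w$,*
$$\begin{aligned}[g][w]&=[gw]+\mathbf 1_{w=gw'}\big([w]+\gamma[w']\big)+o(1),\\ [z][w]&=[zw]+\mathbf 1_{w=zw'}\,\|[z]\|^2\,[w']+o(1).\end{aligned}\tag{3.5}$$

*Proof.* We may assume $w\neq\emptyset$. In a diagram of $w$, the tight sets carrying all left terminals are nested. Let $K_0$ be the smallest. If $w$ begins with $g$, it is a single node. If $w$ begins with $z$, it is the whole first factor, which has at least two nodes.

In a leading contraction of $[g][w]$, the partner of the right node of $g$ carries all left terminals of $w$. So $w=gw'$. Contracting just this pair gives $[w]$, since $\mathbb EA^{\mathsf T}A$ is the identity. If both nodes of $g$ are contracted, the thick edge forces the second partner, and one gets $(p/D)[w']$.

In a leading contraction of $[z][w]$, irreducibility forces $K$ to be a whole diagram of $z$. It also shows that no proper tight subset of $K'$ carries all left terminals, so $K'=K_0$. As $|K|$ is even, $w=zw'$. What remains after the contraction is $w'$ with its left terminals permuted. Multiplying on the left by $I$ changes neither $[z][w]$ nor $[zw]$, and absorbs this permutation. So the leading terms add up to $s_N[w']$, with a bounded $s_N$ independent of $w'$. Taking $w'=\emptyset$ and the expected trace gives $s_N=\|[z]\|^2+o(1)$. ∎

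### 3.3 The free limit

Suppose that $\|[z]\|^2\to s>0$. Let $\mathcal F$ be the Hilbert space in which the words are orthogonal, with $|w|^2=\gamma^{\#g}s^{\#z}$. Define bounded self-adjoint operators on it by
$$\mathsf g\,w=gw+\mathbf 1_{w=gw'}(w+\gamma w'),\qquad\mathsf z\,w=zw+\mathbf 1_{w=zw'}\,s\,w' .$$
This is the standard full Fock space construction [21]. In the vacuum state $\emptyset$, the two operators are free, and $\mathsf z$ is semicircular with variance $s$. The operator $\gamma+\mathsf g$ has the Marchenko–Pastur law $\nu_0$. This law has mass $1-\gamma$ at zero and the remaining mass in $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$.

Put $\mathsf y=\gamma+\mathsf g+\mathsf z$ and $Y=G+[z]$.

**Lemma 4.** *For each finite combination $v$ of words, $\|[v]\|\to|v|$. If $f$ is continuous, has compact support, and agrees with a polynomial on the spectrum of $\mathsf y$, then*
$$f(Y)=[f(\mathsf y)\emptyset]+o(1).$$

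*Proof.* We show that $\langle[w],[w'']\rangle$ tends to the inner product in $\mathcal F$, by induction on the length of $w$. For $w=\emptyset$ this holds because nonempty Wick products are centered. Otherwise, use (3.5) to detach the first letter of $w$ as a symmetric matrix. Move this matrix to the other argument and use (3.5) again. The same steps are exact identities in $\mathcal F$.

By (3.5), $Y[v]=[\mathsf yv]+o(1)$. For nonreal $\zeta$, and allowing complex coefficients,
$$\|(\zeta-Y)^{-1}-[v]\|\le\frac{\|I-(\zeta-Y)[v]\|}{|\operatorname{Im}\zeta|}\longrightarrow\frac{|\emptyset-(\zeta-\mathsf y)v|}{|\operatorname{Im}\zeta|}.$$
The limit is arbitrarily small when $v$ is close to $(\zeta-\mathsf y)^{-1}\emptyset$. Together with the first claim, this gives
$$\limsup\|f(Y)-[v]\|\le|f(\mathsf y)\emptyset-v|$$
for every finite $v$ and every linear combination $f$ of resolvents. These combinations are uniformly dense in $C_0(\mathbb R)$, so the inequality holds for the given $f$. Now take $v=f(\mathsf y)\emptyset$, which is finite. ∎

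## 4 Recall below the capacity

### 4.1 Recovering the Hebb matrix

The law $\nu_s$ of $\mathsf y$ has a bounded density $\rho_s$ [22]. Its free score, $\psi(x)=2\,{\rm p.v.}\!\int d\nu_s(x')/(x-x')$, satisfies [23]
$$\int\psi\,d\nu_s=0,\qquad\Phi(s):=\int\psi^2d\nu_s=\frac{4\pi^2}3\int\rho_s^3,\qquad\langle z,\phi(\mathsf y)\emptyset\rangle_{\mathcal F}=s\int\phi\psi\,d\nu_s\tag{4.1}$$
for all polynomials $\phi$. In Appendix A we prove that
$$s\,\Phi(s)\ge(1-\gamma)^2\qquad\text{for every }s>0.\tag{4.2}$$
This makes the iteration contract at all noise levels.

*Proof of (2.5).* We show by induction that
$$G-G_t=[e_t]+o(1),\qquad\|[e_t]\|^2\to\epsilon_t\le\gamma\kappa^t,\tag{4.3}$$
with $e_t$ a symmetric combination of reducible diagrams. For $t=0$, take the $\Sigma$-average of $g$, with $\epsilon_0=\gamma$.

Assume (4.3) for $t-1$. If $\epsilon_{t-1}=0$, take $f_t(x)=x$ and $e_t=0$. Otherwise (3.4) shows that the argument of $f_t$ is $G+[z]+o(1)$, with $s=(b-1)\epsilon_{t-1}>0$.

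Approximate $\psi/\Phi(s)$ by polynomials in $L^2(\nu_s)$, then center and rescale. This gives a polynomial $\phi$ with
$$\int\phi\,d\nu_s=0,\qquad\int\phi\psi\,d\nu_s=1,\qquad\int\phi^2d\nu_s\le\frac1{\Phi(s)}+(\kappa-\kappa_0)\epsilon_{t-1}.$$
Let $f_t$ be Lipschitz, compactly supported, and equal to $x-\phi(x)$ on the spectrum of $\mathsf y$. By (2.7) and Lemma 4,
$$G-G_t=[e]+o(1),\qquad e=\phi(\mathsf y)\emptyset-z .$$
By (4.1), $e$ is orthogonal to the words $\emptyset$ and $z$. It is therefore a combination of $g$ and of words with at least two letters, all of which consist of reducible diagrams. Let $e_t$ be its $\Sigma$-average. Since $G-G_t\in\mathcal H$, we have $[e_t]=[e]+o(1)$. Finally, (4.2) and (2.4) give
$$\epsilon_t=|e|^2=\int\phi^2d\nu_s-s\le s\big[(1-\gamma)^{-2}-1\big]+(\kappa-\kappa_0)\epsilon_{t-1}=\kappa\,\epsilon_{t-1}.\qquad∎$$

### 4.2 Completing a structure

The next lemma finishes the proof of Theorem 1.

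**Lemma 5.** *Let $0<\gamma<\theta$ and $p=\lfloor\gamma D\rfloor$. From any estimator $\hat G(J)\in\mathcal H$, two diagonalizations produce a recall rule with $\varepsilon\le C(\gamma,\theta)\|\hat G-G\|^2+o(1)$, uniformly in the estimator.*

*Proof.* With probability tending to one, the nonzero eigenvalues of $G$ lie in $[c,9]$, and $|P_\Omega Au|\ge c|u|$ for all $u\in\mathbb R^p$. Let $Q$ be the projection on $\ker G$. On this event, write $x=x_1+x_2$ with $x_2=Qx$. Then
$$|Qx|^2+|P_\Omega x|^2\ge|x_2|^2+\big(c|x_1|/3-|x_2|\big)_+^2\ge c'|x|^2 .$$
Thus $Q+P_\Omega\ge c'$. Also $(Q+P_\Omega)a_\mu=P_\Omega a_\mu$.

Put $\chi(x)=(1-|x|/c)_+$ and $\iota(x)=1/\max(x,c')$, and define
$$\Lambda(X)=\iota\big(\chi(X)+P_\Omega\big)P_\Omega,\qquad\hat a_\mu=\Lambda(\hat G)a_\mu .$$
This rule uses only $\hat G$ and the cue. On the event above, $\chi(G)=Q$, so $\Lambda(G)a_\mu=a_\mu$. By (2.7),
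$$\frac1p\sum_\mu|\hat a_\mu-a_\mu|^2=\frac1p\big\|(\Lambda(\hat G)-\Lambda(G))A\big\|_F^2\le\frac CD\|\hat G-G\|_F^2 .$$
The complementary event contributes $o(1)$ to the mean, because $\|\Lambda\|_{\rm op}\le1/c'$. ∎

### 4.3 Patterns and spin states

Two remarks connect this with the full pair model of [7].

First, the pattern Hamiltonian contains a term $\propto N^{-3}\sum_\mu(\sum_i\xi_i^\mu\sigma_i)^4$, which adds to the four-spin couplings. For $O(N^2)$ patterns it perturbs $J$ by $O(1)$ in mean square Frobenius norm, hence by $o(1)$ in our norm. The iteration is Lipschitz, so Theorem 1 still holds. For $v_4=w_4=0$, Theorem 2 holds as well, since the patterns are independent of the structures.

Second, a recalled structure yields spin states with nearly the largest possible correlation, which tends to $\sqrt2$ by the edge of the semicircle law. Draw $\sigma$ uniformly from the sphere in the span of the top $\lceil\eta N\rceil$ eigenvectors of the $N\times N$ matrix $\hat a_\mu$. By Cauchy–Schwarz, the mean of $c_\mu$ is at most $C\sqrt{\varepsilon/\eta}$ below the value obtained with $a_\mu$ itself. That value tends to $\sqrt2$ as $N\to\infty$ and then $\eta\to0$.

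## 5 No recall above the capacity

Counting parameters does not suffice for Theorem 2. The Hebb matrices compatible with the exact couplings could form a continuum and still lie very close together. We exclude this by an entropy bound, based on the following result of Appendix B.

**Proposition 3.** *Let $\gamma_k<\gamma<1$ and $p=\lfloor\gamma D\rfloor$. There is $c>0$ such that, with probability tending to one,*
$$\|WA\|_F\ge c\,\|W\|_F\qquad\text{for all }W\in\mathcal J .$$

### 5.1 The entropy of the couplings

Let $X=\sqrt DA$, a standard Gaussian vector in $\mathbb R^n$ with $n=Dp$. Put
$$F_p=\sqrt D\,J=D^{-1/2}\Pi(XX^{\mathsf T})\in\mathcal J,$$
and let $h$ denote differential entropy. The total variance of $F_p$ is at most $Dp\,\mathbb E|a_1|^4\le3Dp$. Comparison with a Gaussian gives
$$h(F_p)\le\frac m2\log\frac{6\pi eDp}{m}\le CD^2\log(2+p/D).\tag{5.1}$$

**Lemma 6.** *Under the assumptions of Proposition 3, for large $N$, $F_p$ has a density and $h(F_p)\ge-CD^2$.*

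*Proof.* Let $L:\mathbb R^n\to\mathcal J$ be the derivative of $F_p$ with respect to $X$. Its adjoint is $W\mapsto2WA$. By Proposition 3, $V=\det(LL^*)^{1/2}$ is at least $c^m$ with probability at least $\frac12$. In particular $n\ge m$.

The Carbery–Wright inequality [24, Theorem 8] states that a polynomial $P$ of degree at most $d$ in a Gaussian vector satisfies
$$\mathbb P\big(|P|^{1/d}\le t\big)\le Ct\big/\mathbb E|P|^{1/d},$$
with an absolute constant $C$. Apply it to $P=V^2$ and $d=2m$. This gives $\mathbb P(V^{1/m}\le t)\le Ct$, and hence $\mathbb E\log V\ge-Cm$.

Let $U\subset\mathbb R^n$ be a uniformly random subspace of dimension $m$. Given $X$, the ratio $|\det L|_U|/V$ is distributed as $|\det O_{11}|$, where $O_{11}$ is an $m\times m$ corner of a Haar orthogonal matrix. Orthonormalizing a Gaussian $n\times m$ matrix shows that
$$2\,\mathbb E\log|\det O_{11}|=\sum_{j=1}^m\big(\mathbb E\log\chi^2_j-\mathbb E\log\chi^2_{n-m+j}\big)\ge-Cm-m\log\frac nm\ge-Cn .$$
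So there is a deterministic $U$ with $\mathbb E\log|\det L|_U|\ge-Cn$.

Condition on the component $X^\perp$ of $X$ orthogonal to $U$. Then $F_p$ is a quadratic map from $U$ to $\mathcal J$, applied to a standard Gaussian vector, with almost surely nonzero Jacobian. By Bézout's theorem each value has at most $2^m$ nonsingular preimages. The change of variables formula gives
$$h(F_p)\ge h(F_p\mid X^\perp)\ge\frac m2\log2\pi e+\mathbb E\log|\det L|_U|-m\log2\ge-CD^2.\qquad∎$$

### 5.2 The information about one structure

*Proof of Theorem 2.* The optimal errors for $a_1$ and for $G$ are nondecreasing in $p$, since a read-out can add independent structures of its own to $J$.

Let $\gamma>\gamma_k$. Choose $\gamma_k<\gamma'<\min(\gamma,1)$ and put $p'=\lfloor\gamma'D\rfloor$. The structures are independent, and $F_p-F_{p'}$ is a function of $a_{p'+1},\dots,a_p$. Therefore
$$(p-p')\,\mathcal I(a_1;J)\le\mathcal I(a_{p'+1},\dots,a_p;F_p)=h(F_p)-h(F_{p'}).$$
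Since $p-p'\ge cp$, equation (5.1) and Lemma 6 prove (2.6).

The part of $a_1$ outside the cue consists of $d=D-|\Omega|$ Gaussians of variance $1/D$, independent of the cue. Its mutual information with the pair formed by $J$ and the cue is thus at most $\mathcal I(a_1;J)$. The Gaussian maximizes entropy at given variance, so every rule obeys
$$\varepsilon\ge\frac dD\exp\big[-2\,\mathcal I(a_1;J)/d\big].\tag{5.2}$$
By (2.6) this is bounded away from zero, and it tends to $1-\theta$ if $p/D\to\infty$.

For the claim on $\hat G$, monotonicity allows us to assume $\gamma<1$ and $p=\lfloor\gamma D\rfloor$. Take any cue fraction in $(\gamma,1)$ and combine (5.2) with Lemma 5.

It remains to treat $\gamma>\theta$, and again we may assume $\gamma<1$ and $p=\lfloor\gamma D\rfloor$. Write $A=BO$, with $B$ distributed as $A$ and $O$ an independent Haar orthogonal matrix. Reveal $B$, which determines $J$. Then $a_1=Bu$, with $u$ uniform on the unit sphere of $\mathbb R^p$. The cue depends only on the projection of $u$ on a subspace of dimension at most $|\Omega|$. Given all these data, the remaining component $u^\perp$ has a symmetric distribution. Hence
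$$\varepsilon\ge\mathbb E|Bu^\perp|^2\ge(1-\sqrt\gamma)^2(1-\theta/\gamma)-o(1).\qquad∎$$

## 6 Discussion and outlook

The Hebbian term for pair structures supports recall from partial cues at a load of order $N^2$. For every order $k$, symmetrization lowers the capacity from $\theta D$ to $\min(\theta,\gamma_k)D$. There is no interval of loads in which recall is possible but computationally hard.

Several questions are left open. We have not treated the critical load itself, or structures that are not Gaussian. We also do not know whether exact recovery is possible in polynomial time up to $\gamma_k$; here the number of iterations is fixed before $N\to\infty$.

The terms with $v_4$ and $w_4$ in [7] add couplings of higher order, which lie outside Theorem 2. Finally, it would be interesting to know whether a local dynamics, for instance of many coupled replicas of the spins, can take the place of (2.3).

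## Appendix A: Free Fisher information under semicircular noise

The following proposition gives (4.2) when $\nu_0$ is the Marchenko–Pastur law.

**Proposition 4.** *Let $\nu_0$ be a compactly supported probability measure, and let $a=\nu_0(\{0\})$. Let $\rho_s$ be the density of its free convolution with the semicircle law of variance $s$. Put $\Phi(s)=\frac{4\pi^2}3\int\rho_s^3$. Then $s\Phi(s)$ is nondecreasing, and $s\Phi(s)\ge a^2$.*

*Proof.* The Cauchy transform $\mathcal G_s(\zeta)=\int\rho_s(x)\,dx/(\zeta-x)$ obeys the subordination relation [22]
$$\mathcal G_s(\zeta)=\mathcal G_0(\omega),\qquad\omega=\zeta-s\,\mathcal G_s(\zeta),\qquad\operatorname{Im}\zeta>0.\tag{A.1}$$
Fix $\eta>0$ and write $\mathcal G_s(x+i\eta)=u-ir$, with $r>0$. Then $\operatorname{Im}\omega=\eta+sr$. The imaginary part of (A.1) shows that $w=s\,\mathcal G_0'(\omega)$ satisfies
$$|w|\le s\int\frac{d\nu_0(x')}{|\omega-x'|^2}=\frac{sr}{\eta+sr}<1 .$$
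Differentiating (A.1) gives $s\,\mathcal G_s'=w/(1+w)$ and $\partial_s\mathcal G_s=-\mathcal G_s\mathcal G_s'$. Consequently
$$s\,\partial_xu=\operatorname{Re}\frac w{1+w}<\frac12,\qquad\partial_sr=-\partial_x(ur).$$
For large $|x|$ we have $u=O(|x|^{-1})$ and $r=O(x^{-2})$. Integration by parts yields
$$\frac d{ds}\Big(s\int r^3dx\Big)=\int r^3\,(1-2s\,\partial_xu)\,dx\ge0.\tag{A.2}$$
The function $r/\pi$ is the Poisson integral of $\rho_s$. So $\frac4{3\pi}\int r^3dx$ is at most $\Phi(s)$, and tends to it as $\eta\downarrow0$. This proves the monotonicity.

Now let $a>0$, and put $\tilde{\mathcal G}_s(\zeta)=\sqrt s\,\mathcal G_s(\sqrt s\,\zeta)$. This function is bounded by $1/\operatorname{Im}\zeta$ and satisfies
$$\tilde{\mathcal G}_s=\int\frac{d\nu_0(x)}{\zeta-\tilde{\mathcal G}_s-x/\sqrt s}.$$
By dominated convergence, each limit point as $s\downarrow0$ solves $\tilde{\mathcal G}=a/(\zeta-\tilde{\mathcal G})$ with $\operatorname{Im}\tilde{\mathcal G}\le0$. Hence $\tilde{\mathcal G}_s\to(\zeta-\sqrt{\zeta^2-4a})/2$. For each $\eta>0$,
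$$s\Phi(s)\ge\frac4{3\pi}\int|\operatorname{Im}\tilde{\mathcal G}_s(x+i\eta)|^3dx .$$
Apply Fatou's lemma as $s\downarrow0$, and then as $\eta\downarrow0$. This gives
$$\lim_{s\downarrow0}s\Phi(s)\ge\frac4{3\pi}\int\big(a-x^2/4\big)_+^{3/2}dx=a^2.\qquad∎$$

The fixed point equation of [11] has the form $1-2\alpha+\tilde\Delta/(2s)=s\Phi(s)$. Proposition 4 shows that it has at most one solution for every noise level $\tilde\Delta>0$, as was observed there numerically.

## Appendix B: The smallest singular value above the capacity

We prove Proposition 3. Choose $\gamma_k<\gamma_1<\gamma$, and split $A=(A_1,A_2)$, where $A_1$ has $p_1=\lfloor\gamma_1D\rfloor$ columns. In this appendix $G=A_1A_1^{\mathsf T}$, and section 3 is used with $\gamma_1$ in place of $\gamma$. Define the operator $M$ on $\mathcal J$ by the quadratic form $W\mapsto\|WA_1\|_F^2$. We first show that $M$ has few small eigenvalues, and then that $A_2$ lifts them.

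### B.1 The limiting spectrum

Let $\varphi$ be the expected normalized trace of operators on $\mathcal H$. For a symmetric polynomial $u(x,y)=\sum u_{ij}x^iy^j$, put $B_uX=\sum u_{ij}G^iXG^j$. Its eigenvalues are $u(\lambda_i,\lambda_j)$, $i\le j$, where the $\lambda_i$ are those of $G$. So $\varphi(B_u)\to\iint u\,d\nu_0\,d\nu_0$. Also $\varphi(\mathcal R)\to0$, since $m/\dim\mathcal H\to1/b$.

We claim that $\Pi$ is asymptotically free from the $B_u$. As $\varphi$ is a trace, it suffices to prove that
$$\varphi(\mathcal L)\to0,\qquad\mathcal L=B_{u_r}\mathcal R\cdots B_{u_1}\mathcal R,\tag{B.1}$$
whenever $r\ge1$ and each $u_i$ has mean zero under $\nu_0\otimes\nu_0$.

Let $g'$ be the diagram $g$, averaged over $\Sigma$ and built from an independent copy of $A_1$. The covariance of $[g']$ on $\mathcal H$ is $2p_1/D^2$ times the identity. Therefore
$$\langle[g'],\mathcal L[g']\rangle=(\gamma_1+o(1))\,\varphi(\mathcal L).\tag{B.2}$$

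Define polynomials by $P_0=1$ and $(x-\gamma_1)P_i=P_{i+1}+\mathbf 1_{i\ge1}(P_i+\gamma_1P_{i-1})$. Then $P_i(\gamma_1+\mathsf g)\emptyset=g^i$, so $P_i$ has mean zero under $\nu_0$ for $i\ge1$. For any symmetric combination $z$ of irreducible diagrams, the first line of (3.5) and its transpose give
$$P_i(G)\,[z]\,P_j(G)=[g^izg^j]+o(1).\tag{B.3}$$
Here the errors stay $o(1)$ when multiplied by $G$. Indeed, $\|G\|_{\rm op}$ has bounded moments. Each error $E$ is a polynomial of bounded degree in Gaussians, so $\mathbb E\|E\|_F^4\le C(\mathbb E\|E\|_F^2)^2$ by hypercontractivity [20], and Cauchy–Schwarz applies.

A polynomial $u$ of mean zero has no constant term in the basis $P_i(x)P_j(y)$. By (B.3), $B_u[z]$ is then, up to $o(1)$, the value of a symmetric combination of reducible diagrams with at least four nodes. By (3.4), $\mathcal R$ turns reducible diagrams into irreducible ones, without changing the number of nodes. Starting from the reducible $g'$, we find that $\mathcal L[g']$ is, up to $o(1)$, a combination of Wick products of degree at least four. These are orthogonal to $[g']$. So (B.2) proves (B.1).

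We have $M=\Pi B_{(x+y)/2}\Pi$. In the free limit, $B_{(x+y)/2}$ is at most 4. It is at least $\frac12(1-\sqrt{\gamma_1})^2P$, where $P$ is its support projection, of trace $q=1-(1-\gamma_1)^2$. The condition $\gamma_1>\gamma_k$ says precisely that $q>\delta:=1/b$. For free projections $P,\Pi$ of traces $q>\delta$, one has [25]
$$\Pi P\Pi\ge\Big(\sqrt{q(1-\delta)}-\sqrt{\delta(1-q)}\Big)^2\,\Pi .$$
Thus the moments $m^{-1}\mathbb E\operatorname{Tr}M^j$ converge to those of a probability measure on $[2c_0,4]$, for some $c_0>0$.

### B.2 The number of small eigenvalues

We need a rate for this convergence. On $(\mathbb R^N)^{\otimes2k}$ one has $\operatorname{Tr}M^j=\operatorname{Tr}(\Pi\,(G\otimes1))^j$ for $j\ge1$. Expand $\Pi$ in permutations and apply Wick's theorem. The mean becomes a sum of terms $(k!D)^{-j}p_1^{\,u}N^v$, with integers $0\le u\le j$ and $v\ge0$. Their weights are positive and independent of $N$, and add up to $(2j-1)!!\,k!^j$.

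After division by $m$, each term equals
$$(2k)!\,(\gamma_1/k!)^u\,N^{l}\,\big(1+O(j/N)\big)$$
for $j\le\log N$, with an integer $l$. For fixed $j$ the sum is bounded in $N$, so positivity forces $l\le0$ in every term. Consequently $m^{-1}\mathbb E\operatorname{Tr}M^j$ differs from its limit by at most $(Cj)^j/N$. For $j=O(\log\log N)$ it follows that
$$m^{-1}\mathbb E\operatorname{Tr}(1-M/4)^{2j}\le(1-c_0/2)^{2j}+N^{-1+o(1)}.$$

Let $\mathcal B\subset\mathcal J$ be the span of the eigenvectors of $M$ with eigenvalue below $c_0$. Each of them contributes at least $(1-c_0/4)^{2j}$ to this trace. Take $j$ to be a large multiple of $\log\log N$. By Markov's inequality, with probability tending to one,
$$\dim\mathcal B\le D^2/\log^6D.\tag{B.4}$$

### B.3 Lifting the small eigenvalues

Condition on $A_1$, and assume (B.4). Let $x_1,\dots,x_r$ be the standard Gaussian columns of $X=\sqrt DA_2$, where $r\sim(\gamma-\gamma_1)D$.

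Take a Frobenius orthonormal basis $W_i$ of $\mathcal B$, and put $R=\sum_iW_i^2$ and $u=D/\log^3D$. Let $P$ be the spectral projection of $R$ on eigenvalues above $u$, and let $Q=I-P$. Since $\operatorname{Tr}R=\dim\mathcal B\le u^2$, the rank of $P$ is at most $u$.

Consider the Gaussian operators $L_\mu:\mathcal B\to\mathcal S$, $W\mapsto QWx_\mu$. They satisfy
$$\mathbb EL_\mu L_\mu^*=QRQ\le u,\qquad\mathbb EL_\mu^*L_\mu\le1 .$$
The tail bound for Gaussian matrix series [26, Theorem 4.1.1] gives $\mathbb P(\|L_\mu\|_{\rm op}>t)\le(D+\dim\mathcal B)e^{-t^2/2u}$. Hence $\mathbb E\max_\mu\|L_\mu\|^2_{\rm op}\le Cu\log D$.

We now use Rudelson's argument [27]. Put $\Delta=\mathbb E\|\sum_\mu(L_\mu^*L_\mu-\mathbb EL_\mu^*L_\mu)\|_{\rm op}$. Symmetrization, the matrix Khintchine inequality and Cauchy–Schwarz yield
$$\Delta\le C\sqrt{\log D}\;\mathbb E\Big\|\sum_\mu(L_\mu^*L_\mu)^2\Big\|_{\rm op}^{1/2}\le C\log D\,\sqrt{u\,(r+\Delta)} .$$
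As $u\log^2D=o(r)$, we get $\Delta=o(r)$. So, with probability tending to one, all $W\in\mathcal B$ with $\|W\|_F=1$ obey
$$\|WX\|_F^2\ge\|QWX\|_F^2\ge r\big(\|QW\|_F^2-o(1)\big).\tag{B.5}$$

With probability tending to one we also have $\|X\|_{\rm op}\le3\sqrt D$ and, since $P$ has rank $o(r)$, $PXX^{\mathsf T}P\ge\frac r4P$. Then
$$\|WX\|_F\ge\tfrac12\sqrt r\,\|WP\|_F-3\sqrt D\,\|WQ\|_F.\tag{B.6}$$
Because $W$ is symmetric, $\|WQ\|_F=\|QW\|_F$. Use (B.6) when this number is below a small constant, and (B.5) otherwise. This gives $\|WA_2\|_F\ge c_1\|W\|_F$ on $\mathcal B$.

Finally, write any $W\in\mathcal J$ as $W'+W''$, with $W'\in\mathcal B$ and $W''\perp\mathcal B$. Then
$$\|WA\|_F^2\ge c_0\|W''\|_F^2+\big(c_1\|W'\|_F-3\|W''\|_F\big)_+^2\ge c^2\|W\|_F^2.\qquad∎$$
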